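\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{assm}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pj}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\de}{\delta}
\newcommand{\be}{\beta}
\newcommand{\amx}{a_{\max}}
\newcommand{\bmin}{\beta_{\min}}
\newcommand{\Zh}{\widehat Z}
\newcommand{\Ft}{\widetilde F}
\newcommand{\muh}{\widehat\mu}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}

\title{Sampling from the Continuous Random Energy Model\\ at High Temperature: A Short Proof}
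\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee and Wu proved that the Gibbs measure of the continuous random energy model (CREM) with Lipschitz covariance function can be approximately sampled in total variation distance, in polynomial time and with high probability, at inverse temperatures $\be<\bmin$. They gave two algorithms, a Markov chain and a sequential sampler, which both query the energies of internal vertices of the tree. We give a short, self-contained proof of their theorem for both algorithms. Apart from independence, it uses only three moments of the weight of a single edge. For each algorithm we bound the error, deterministically, by a sum over the tree whose expectation can be estimated directly. No free energy computation, conductance bound, or change of measure is needed. We recover their running time for the Markov chain. For the sequential sampler we lower the degree of the polynomial from $O(\amx^2/g^8)$ to $O(1/g^2)$, where $\amx$ is the Lipschitz constant and $g$ measures the gap to $\bmin$.
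\end{abstract}

\tableofcontents

\section{Introduction}

Derrida's random energy model \cite{Der81} and its hierarchical extensions \cite{DS88,BK04} are among the simplest spin glasses. One of these extensions, the continuous random energy model (CREM), has become a test case for the question of when a disordered Gibbs measure can be sampled efficiently. Lee and Wu \cite{LW24} showed that at high temperature this can be done in total variation (TV) distance. Their proof takes about thirty pages, and the purpose of this paper is to replace it by a short and elementary one. We start by recalling the model.

\subsection{The continuous random energy model}

Let $\T_N=\bigcup_{n=0}^N\{0,1\}^n$ be the binary tree of depth $N\ge1$, with root $\phi$. We write $|v|$ for the depth of $v$, $v^-$ for its parent, and $u\succeq v$ if $u$ equals $v$ or is a descendant of $v$.

\begin{df}
Let $A:[0,1]\to[0,1]$ be non-decreasing with $A(0)=0$ and $A(1)=1$, and put $a(n)=NA(n/N)$. Take independent variables $Y_u\sim\mathcal N(0,a(|u|)-a(|u|-1))$ for $u\ne\phi$. The \textbf{CREM} with covariance function $A$ assigns to $v$ the energy $X_v=\sum_{\phi\ne u\preceq v}Y_u$. At inverse temperature $\be>0$, the \textbf{partition functions} and the \textbf{Gibbs measure} are
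\[
Z_n=\sum_{|v|=n}e^{\be X_v}\quad(0\le n\le N),\qquad\qquad \mu(v)=\frac{e^{\be X_v}}{Z_N}\quad(|v|=N).
\]
We have $\E Z_n=2^ne^{\be^2a(n)/2}$. The normalized weights and partition functions are
\[
W_v=\frac{e^{\be X_v}}{\E Z_{|v|}},\qquad
\Zh^v_n=\sum_{u\succeq v,\ |u|=n}\frac{W_u}{W_v}\quad(|v|\le n\le N),\qquad
\Zh_n=\Zh_n^\phi=\frac{Z_n}{\E Z_n}.
\]
\end{df}

As in \cite{LW24}, an algorithm knows $a$ and $\be$ and may query $X_v$ at any $v\in\T_N$. Queries, real arithmetic and biased coin flips have unit cost. We write $\muh$ for the law of its output given the energies.

\subsection{Main results}

\begin{assm}[High temperature]\label{a:hi}
The function $A$ is Lipschitz, with Lipschitz constant $\amx=\sup A'\ge1$, and\footnote{In \cite{LW24}, $\amx$ is the supremum of the right derivative of $A$, and it is used as a bound on the increments $a(n)-a(n-1)$. That bound is the only regularity we need.}
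\[
\be<\bmin:=\sqrt{\frac{2\ln2}{\amx}}.\qquad\text{The gap is}\quad g:=\sqrt{\ln2}-\be\sqrt{\frac{\amx}2}\in(0,\sqrt{\ln 2}).
\]
\end{assm}

Algorithms~\ref{a:mc} and~\ref{a:seq} are the two samplers of \cite{LW24}, written in normalized weights and with their parameters left free. The last $m$ steps of Algorithm~\ref{a:seq} use exact conditional probabilities; in \cite{LW24} they are performed as one block.

\begin{algorithm}[ht]
\caption{Markov chain sampler \cite[Algorithms 1 and 2]{LW24}}\label{a:mc}
\begin{algorithmic}[1]
\State \textbf{Parameters:} preprocessing depth $0\le m_0\le N$, run length $T$.
\State Let $w(v)=W_v\Zh^v_{m_0}$ for $|v|\le m_0$, and tabulate these values. Let $w(v)=W_v$ for $|v|>m_0$.
\State Start at $\phi$ and make a run of $T$ Metropolis steps. In a step from $v$, the parent and the two children are each proposed with probability $1/3$, and a proposal $u$ is accepted with probability $\min\{1,w(u)/w(v)\}$. A proposal outside $\T_N$ is rejected.
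\State If the run ends at a leaf, output that leaf. Otherwise return to line 3.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Sequential sampler \cite[Algorithm 3]{LW24}}\label{a:seq}
\begin{algorithmic}[1]
\State \textbf{Parameter:} lookahead $m\ge0$.
\State Start at $\phi$. Until a leaf is reached, move to a child $u$ of the current vertex, chosen with probability proportional to $\Ft(u):=W_u\Zh^u_{\min\{|u|+m,N\}}$.
\State Output the leaf.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{t:main}
There is a universal constant $C$ with the following property. Suppose that Assumption~\ref{a:hi} holds, let $\ep,\de\in(0,\frac12]$, and put
\[
B=\frac{N}{\ep\,\de\,g^{1/g}}.
\]
\begin{enumerate}
\item Fix $0\le m_0\le N$ and an even integer $T\ge B^{C/g}$. With probability at least $1-\de$ over the CREM, Algorithm~\ref{a:mc} satisfies $\TV(\muh,\mu)<\ep$, and its expected number of runs is at most $B^C$. For the least such $T$, it then takes time
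\[
O(2^{m_0})+B^{O(1/g)},
\]
both in expectation and with probability at least $1-\de$ over its coin flips.
\item Fix an integer $m\ge Cg^{-2}\ln B$. With probability at least $1-\de$ over the CREM, Algorithm~\ref{a:seq} satisfies $\TV(\muh,\mu)<\ep$. For the least such $m$, it takes time $B^{O(1/g^2)}$.
\end{enumerate}
\end{thm}

This implies the main theorem of Lee and Wu \cite[Theorem 1.4]{LW24}, in which the two running times are
\begin{equation}\label{e:LW}
\Bigl(\frac{\amx}{\de g}\Bigr)^{O(\amx/g^4)}+\Bigl(\frac N{\ep g^{1/g}}\Bigr)^{O(1/g)}\ln\frac1\de
\qquad\text{and}\qquad
\Bigl(\frac{N\amx}{\ep\de g}\Bigr)^{O(\amx^2/g^8)}
\end{equation}
(see Remark~\ref{r:params} for the $\de$ in the second bound). Indeed, they take $m_0=\Theta(\amx g^{-4}\ln\frac{\amx}{\de g})$, and sample by exact enumeration if this is at least $N$. So $2^{m_0}$ is within their first term. The inequality $xy\le x^2+y^2$ gives $B^{O(1/g)}\le\de^{-O(1/g)}+(N/(\ep g^{1/g}))^{O(1/g)}$, which yields the first bound. The second holds because $B^{O(1/g^2)}\le(N/(\ep\de g))^{O(1/g^3)}$.

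\begin{rem}\label{r:params}
Two points about the parameters in \cite{LW24} need comment.

(a) The second bound in \eqref{e:LW} is printed there without $\de$, but its proof ends by replacing $\ep$ with $\ep\de$. Theorem~\ref{t:main} gives the printed bound whenever $\de\ge(\ep g/(N\amx))^{\amx^2/g^6}$. That bound cannot hold for all $\de$. To see this, let $A(x)=x$ and $m\le N-2$. The first step of Algorithm~\ref{a:seq} does not look at level $N$, and it picks one of the two children with probability at most $1/2$. With positive probability, the variables at level $N$ put more than $3/4$ of the Gibbs mass below that child, and then $\TV(\muh,\mu)>1/4$.

(b) The pseudocode in \cite{LW24} lists a run length that is logarithmic in $1/\ep$, whereas the conductance estimate and the running time in the theorem are polynomial in $1/\ep$. We follow the theorem.
\end{rem}

Here is the idea of the proof. Let
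\begin{equation}\label{e:F}
F(u)=\sum_{v\succeq u,\ |v|=N}W_v=W_u\Zh^u_N
\end{equation}
be the total weight of the leaves below $u$, so that $F(\phi)=\Zh_N$. A Gibbs sample lies below $u$ with probability $F(u)/\Zh_N$. The denominator depends on the whole tree, and this makes averages under $\mu$ awkward. We therefore estimate $\Zh_N\cdot\TV(\muh,\mu)$, which we bound by a sum over vertices (Lemmas~\ref{l:walk} and~\ref{l:seq}). The terms of that sum split into independent factors. We divide by $\Zh_N$ only once, at the end, so a crude lower bound on this one random variable is enough.

\subsection{Background and related works}

Addario-Berry and Maillard \cite{AM20} located the algorithmic threshold for optimizing the CREM and asked for the corresponding sampling threshold $\be_G$. For sampling with Kullback--Leibler divergence $o(N)$, the question was treated by Ho and Maillard \cite{HM22} for branching random walks and by Ho \cite{Ho23} for the CREM. The threshold $\bmin$ of \cite{LW24} is the smaller of $\be_G$ and the static critical point $\be_c$.

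The only earlier proof of the TV guarantee that we know of is that of Lee and Wu. They control the partition function by stopped martingales, Gaussian concentration and comparison, and a second moment bound for the generalized random energy model. They then analyze the Markov chain through its $s$-conductance, and the sequential sampler through a quantitative contiguity theorem for a tilted CREM. None of these steps appears below. We do keep three of their ingredients, and prove them in the form we need. The first is an $L^p$ martingale estimate \cite[Lemma 3.5]{LW24}, which they adapt from Biggins \cite{Big92}; see also \cite{KP76}. They use it to bound a moment, and we also read off the rate of convergence. The other two are a Paley--Zygmund bound \cite[Lemma 3.7]{LW24} and the step-by-step coupling for the sequential sampler. Amplifying a probability over independent subtrees, as we do in Lemma~\ref{l:lower}, is a standard device for branching random walks. In the homogeneous case, polynomial lower tails for $\Zh_N$ are known; see \cite{Liu01} and the proof of \cite[Lemma 3.1]{HM22}.

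Sampling by a walk on a tree of partial solutions goes back to Sinclair and Jerrum \cite{SJ89}. Our analysis is a form of the path method \cite{DS91} with H\"older's inequality in place of Cauchy--Schwarz, in the spirit of the generalized Poincar\'e inequalities that Mathieu and Picco used for spin glasses \cite{Mat00,MP03}. It also relies on the fact that the Dirichlet form becomes small even when a chain mixes slowly. This is the basis of the locally stationary distributions of Liu, Mohanty, Raghavendra, Rajaraman and Wu \cite{LMRRW24}. Rohatgi et al.\ \cite{RSS25} applied that principle to a Sinclair--Jerrum walk whose weights are accurate only on average, and their work is the closest precedent for Section~\ref{s:trees}. Golowich et al.\ \cite{GCR26} prove TV bounds for particle filters under related average-case hypotheses.

\subsection{Notation}

Assumption~\ref{a:hi} is in force from now on, and $\ep,\de,B$ are as in Theorem~\ref{t:main}. All implied constants are universal. Note that $B\ge4$, and that each of $N$, $1/\ep$, $1/\de$, $1/g$ and $g^{-1/g}$ is at most $B$. We set
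\[
\theta=\frac{\be}{\bmin}\in(0,1),\qquad p=2-\theta,\qquad q=\frac p{p-1},\qquad K=\frac9{g^2}.
\]
Then $g=(1-\theta)\sqrt{\ln2}$ and $1<p<2<q\le2/g$. Let $\sF_n=\sigma(Y_u:|u|\le n)$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable and $|\cdot|_1$ for the $\ell^1$ norm of a vector.

\subsection{Structure of the paper}

Section~\ref{s:Z} proves two estimates on the partition function. Sections~\ref{s:mc} and~\ref{s:seq} deduce the two parts of Theorem~\ref{t:main}, and can be read in either order. Appendix~\ref{s:calc} gives the short proofs of two standard inequalities, so that no outside result is needed.

\section{Partition function approximation}\label{s:Z}

The weight $W_v$ is the product, along the path to $v$, of the independent edge weights
\[
\xi_u:=W_u/W_{u^-}=\tfrac12\exp\bigl(\be Y_u-\tfrac12\be^2\Var Y_u\bigr).
\]
In particular, the variables $\Zh^v_N$ with $|v|=n$ are independent of each other and of $\sF_n$. We have $\E\xi_u^s=2^{-s}\exp(\frac12s(s-1)\be^2\Var Y_u)$ and $\frac12\be^2\Var Y_u\le\theta^2\ln2$. Since $p\theta\le1$, this gives
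\begin{equation}\label{e:moments}
\E\xi_u=\tfrac12,\qquad \E\xi_u^{-1}\le8,\qquad 2\,\E\xi_u^p\le2^{-(p-1)(1-p\theta^2)}\le2^{-(1-\theta)^2}=e^{-g^2}.
\end{equation}
We use no other property of the Gaussian distribution.

\subsection{Additive approximation}

\begin{lem}\label{l:Lp}
For all $v\in\T_N$ and $0\le m\le N-|v|$,
\[
\|\Zh^v_N-\Zh^v_{|v|+m}\|_p\le Ke^{-g^2m/2}\qquad\text{and}\qquad\|\Zh^v_N\|_p\le K.
\]
\end{lem}

\begin{proof}
The difference $\Zh^v_N-\Zh^v_{|v|+m}$ is the sum of $D_u=(W_{u^-}/W_v)(\xi_u-\frac12)$ over all $u\succeq v$ with $|u|>|v|+m$. Listed in order of depth, the $D_u$ are martingale differences. We have $\|\xi_u-\E\xi_u\|_p\le2\|\xi_u\|_p$, so by \eqref{e:moments} each of the $2^j$ terms with $|u|=|v|+j$ satisfies $\E|D_u|^p\le4(e^{-g^2}/2)^j$. The von Bahr--Esseen inequality (Lemma~\ref{l:vBE}) gives
\[
\E|\Zh^v_N-\Zh^v_{|v|+m}|^p\le2\sum_u\E|D_u|^p\le8\sum_{j>m}e^{-g^2j}\le\frac8{g^2}e^{-g^2m}.
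\]
As $1<p<2$, the $p$th root of the right side is at most $8g^{-2}e^{-g^2m/2}$. The case $m=0$ gives $\|\Zh_N^v\|_p\le1+8g^{-2}\le K$.
\end{proof}

\subsection{Lower tail and multiplicative approximation}

A single good subtree of small depth is enough to keep $\Zh_N$ from being very small.

\begin{lem}\label{l:lower}
With probability at least $1-\de/2$, we have $\Zh_N\ge(\de g^{1/g})^{O(1)}\ge B^{-O(1)}$.
\end{lem}

\begin{proof}
For every $v$, H\"older's inequality and Lemma~\ref{l:Lp} give $1=\E\Zh^v_N\le\frac12+K\,\Pj(\Zh_N^v\ge\frac12)^{1/q}$. Hence
\[
\Pj(\Zh^v_N\ge\tfrac12)\ge r:=(2K)^{-q}.
\]
Let $k=\min\{N,\lceil\log_2(4/(r\de))\rceil\}$, and let $v^*$ be the lexicographically first maximizer of $\Zh^v_N$ over $|v|=k$. If $k=N$, then $\Zh^{v^*}_N=1$. Otherwise, by independence,
\[
\Pj(\Zh^{v^*}_N<\tfrac12)\le(1-r)^{2^k}\le\frac1{r2^k}\le\frac\de4.
\]
The vertex $v^*$ is independent of $\sF_k$, so $\E W_{v^*}^{-1}\le8^k$ by \eqref{e:moments}. By Markov's inequality, $W_{v^*}\ge8^{-k}\de/4$ except with probability $\de/4$. Since $2^k\le8/(r\de)$, with probability at least $1-\de/2$ we get
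\[
\Zh_N\ge W_{v^*}\Zh^{v^*}_N\ge8^{-k}\de/8\ge(r\de/8)^4.
\]
Finally, $r\ge(g^2/18)^{2/g}\ge g^{O(1/g)}$, because $g<\sqrt{\ln2}<1$.
\end{proof}

\begin{rem}
The two lemmas and Markov's inequality show that $|\Zh_m/\Zh_N-1|\le\ep$ with probability at least $1-\de$, provided that $Cg^{-2}\ln(1/(\ep\de g^{1/g}))\le m\le N$ for a large universal $C$. This recovers \cite[Theorem 1.7]{LW24}, which we will not need.
\end{rem}

\section{Markov chain sampler}\label{s:mc}

We first prove a deterministic bound for the Metropolis chain on a weighted tree, and then take expectations for the CREM.

\subsection{Dirichlet forms on trees}\label{s:trees}

Let $w$ be any positive function on $\T_N$ that agrees with $W$ on the leaves, and let $P$ be the Metropolis kernel of Algorithm~\ref{a:mc}. For $u\ne\phi$, put $c(u)=\min\{w(u),w(u^-)\}$ and $\nabla f(u)=f(u)-f(u^-)$. Define
\[
S=\sum_{v\in\T_N}w(v),\qquad R=\Biggl(\frac1{w(\phi)}\sum_{u\ne\phi}c(u)^{1-p}F(u)^p\Biggr)^{1/p}.
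\]
We have $w(u)P(u,u^-)=w(u^-)P(u^-,u)=c(u)/3$. So $P$ is self-adjoint for the inner product $\langle f_1,f_2\rangle=\sum_vw(v)f_1(v)f_2(v)$, and
\begin{equation}\label{e:forms}
\langle f,(I\pm P)f\rangle=\frac12\sum_{u,v}w(u)P(u,v)\bigl(f(u)\pm f(v)\bigr)^2.
\end{equation}
The chain is not lazy, but $P(\phi,\phi)\ge1/3$, and this suffices for a run that starts at $\phi$.

\begin{lem}\label{l:energy}
Let $T\ge2$ be even, and let $h=P^T\one_\phi$, that is, $h(v)=P^T(v,\phi)$. Then
\[
h(\phi)\ge\frac{w(\phi)}S\qquad\text{and}\qquad\sum_{u\ne\phi}c(u)|\nabla h(u)|^2\le\frac{2w(\phi)}T.
\]
\end{lem}

\begin{proof}
The first claim follows from Cauchy--Schwarz:
\[
w(\phi)h(\phi)=\langle P^{T/2}\one_\phi,P^{T/2}\one_\phi\rangle\ge\frac{\langle P^{T/2}\one_\phi,1\rangle^2}{\langle1,1\rangle}=\frac{w(\phi)^2}S.
\]
For the second, note that $P$ is irreducible and aperiodic, so its eigenvalues lie in $(-1,1]$. Let $f=(I+P)^{-1}\one_\phi$. Keeping only the term $u=v=\phi$ in \eqref{e:forms}, we get
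\[
w(\phi)f(\phi)=\langle f,(I+P)f\rangle\ge\tfrac23w(\phi)f(\phi)^2,
\]
so $f(\phi)\le3/2$. For $x\in[0,1]$ we have $x^T(1-x)\le e^{-T(1-x)}(1-x)\le1/(eT)$. Taking $x=\lambda^2$ shows that $\lambda^{2T}(1-\lambda)\le(eT)^{-1}(1+\lambda)^{-1}$ for every eigenvalue $\lambda$. Therefore
\[
\frac13\sum_{u\ne\phi}c(u)|\nabla h(u)|^2=\langle\one_\phi,P^{2T}(I-P)\one_\phi\rangle\le\frac{\langle\one_\phi,f\rangle}{eT}\le\frac{3w(\phi)}{2eT},
\]
where the equality is \eqref{e:forms} applied to $h$. The claim follows because $9/(2e)<2$.
\end{proof}

\begin{lem}\label{l:walk}
Let $T\ge2$ be even, and suppose that
\[
\eta:=\frac{SR}{\Zh_N}\Bigl(\frac2T\Bigr)^{1/q}\le\frac12.
\]
Then a run of $T$ steps from $\phi$ ends at a leaf with probability at least $\Zh_N/(2S)$. Given that it does, the law of that leaf is within TV distance $\eta$ of $\mu$.
\end{lem}

\begin{proof}
Write $h(v)-h(\phi)$ as the sum of $\nabla h$ along the path to $v$. Exchanging the sums and applying H\"older's inequality,
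\[
\sum_{|v|=N}W_v|h(v)-h(\phi)|\le\sum_{u\ne\phi}F(u)|\nabla h(u)|\le w(\phi)^{1/p}R\,\Biggl(\sum_{u\ne\phi}c(u)|\nabla h(u)|^q\Biggr)^{1/q}.
\]
Since $0\le h\le1$ and $q\ge2$, we have $|\nabla h|^q\le|\nabla h|^2$. By the two parts of Lemma~\ref{l:energy}, the right side is therefore at most
\[
w(\phi)R\,(2/T)^{1/q}\le h(\phi)SR\,(2/T)^{1/q}=\eta\,h(\phi)\Zh_N.
\]
Define vectors on the leaves by $x_v=W_vh(\phi)/w(\phi)$ and $y_v=W_vh(v)/w(\phi)$. We have shown that $|x-y|_1\le\eta|x|_1$. Now $x$ is proportional to $\mu$, and $y_v=P^T(\phi,v)$ by reversibility. So the TV bound follows by normalizing both vectors (Lemma~\ref{l:norm}). The probability of ending at a leaf is $|y|_1\ge|x|_1/2\ge\Zh_N/(2S)$.
\end{proof}

\subsection{Bounding the error for the CREM}

\begin{proof}[Proof of Theorem~\ref{t:main} for the Markov chain]
Let $w$ be as in Algorithm~\ref{a:mc}, so that $w(\phi)=\Zh_{m_0}$. Each level has expected total weight $1$, and hence $\E S=N+1$. To bound $R$, we claim that for $1\le n\le N$,
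\begin{equation}\label{e:level}
\E\Biggl[\sum_{|u|=n}c(u)^{1-p}F(u)^p\Biggm|\sF_{m_0}\Biggr]\le2K^p\Zh_{m_0}.
\end{equation}
If $n>m_0$, then $c(u)^{1-p}\le W_u^{1-p}+W_{u^-}^{1-p}$, so by \eqref{e:F},
\[
c(u)^{1-p}F(u)^p\le W_{u^-}(\xi_u+\xi_u^p)(\Zh^u_N)^p.
\]
By \eqref{e:moments} and Lemma~\ref{l:Lp}, the right side has mean at most $K^pW_{u^-}$ given $\sF_{n-1}$. These bounds sum to $2K^p\Zh_{n-1}$, and $\E[\Zh_{n-1}\mid\sF_{m_0}]=\Zh_{m_0}$, which gives \eqref{e:level}.

If $n\le m_0$, then $c(u)=w(u)=\sum_vW_v$ and $F(u)=\sum_vW_v\Zh^v_N$, where $v$ ranges over the vertices $v\succeq u$ of depth $m_0$. Jensen's inequality gives $c(u)^{1-p}F(u)^p\le\sum_vW_v(\Zh^v_N)^p$. Summing over $u$ and using Lemma~\ref{l:Lp} proves \eqref{e:level} in this case too.

Dividing \eqref{e:level} by $\Zh_{m_0}$ and summing over $n$ shows that $\E R^p\le2NK^p$, so $\E R\le2NK$. By Markov's inequality and Lemma~\ref{l:lower}, with probability at least $1-\de$,
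\[
S\le8N/\de,\qquad R\le8NK/\de,\qquad \Zh_N\ge B^{-O(1)}.
\]
On this event, $\eta\le B^{O(1)}T^{-g/2}\le B^{O(1)-C/2}<\ep$ when $C$ is large enough. Lemma~\ref{l:walk} then gives $\TV(\muh,\mu)<\ep$. It also shows that the number of runs is geometric with mean at most $2S/\Zh_N\le B^C$, so this number exceeds $B^{C+1}$ with probability at most $\de$. Preprocessing takes time $O(2^{m_0})$ and each run takes time $O(T)$.
\end{proof}

\section{Sequential sampler}\label{s:seq}

If Algorithm~\ref{a:seq} used $F$ in place of $\Ft$, it would sample exactly from $\mu$. The error made in a step from $v$ has $F(v)$ in its denominator, while the probability of reaching $v$ has $F(v)$ in its numerator. These cancel, so we never need a relative error bound inside a subtree.

\begin{lem}\label{l:seq}
For every realization of the energies, the output of Algorithm~\ref{a:seq} satisfies
\[
\Zh_N\cdot\TV(\muh,\mu)\le\sum_{u\ne\phi}|F(u)-\Ft(u)|.
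\]
\end{lem}

\begin{proof}
Run the descents guided by $F$ and by $\Ft$ together, coupling each step optimally as long as they agree. The probability that both visit a given internal vertex $v$ is at most the probability $F(v)/\Zh_N$ that the first one does. Since $F(v)=F(v0)+F(v1)$, Lemma~\ref{l:norm} shows that they then separate in the next step with probability at most
\[
\frac{|F(v0)-\Ft(v0)|+|F(v1)-\Ft(v1)|}{F(v)}.
\]
Multiply the two bounds and sum over $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main} for the sequential sampler]
If $|u|+m\ge N$, then $\Ft(u)=F(u)$. Otherwise, by independence and Lemma~\ref{l:Lp},
\[
\E|F(u)-\Ft(u)|=\E W_u\cdot\E|\Zh^u_N-\Zh^u_{|u|+m}|\le2^{-|u|}Ke^{-g^2m/2}.
\]
So Lemma~\ref{l:seq} gives $\E[\Zh_N\cdot\TV(\muh,\mu)]\le NKe^{-g^2m/2}$. By Markov's inequality and Lemma~\ref{l:lower}, with probability at least $1-\de$,
\[
\TV(\muh,\mu)\le B^{O(1)}\cdot\frac{2NK}\de\,e^{-g^2m/2}\le B^{O(1)-C/2}<\ep
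\]
when $C$ is large enough. Each of the $N$ steps takes time $O(2^m)$. For $m=\lceil Cg^{-2}\ln B\rceil$, the total is $B^{O(1/g^2)}$.
\end{proof}

\section{Conclusion}

For $\be<\bmin$, both sampling guarantees of \cite{LW24} follow from the independence of the edge weights and the three moments in \eqref{e:moments}. We have not reproved the spectral gap upper bound or the contiguity theorem of that paper, as neither is needed for sampling. The argument stops at $\bmin$, where we lose an exponent $p>1$ that keeps $2\,\E\xi_u^p$ uniformly below $1$. It does not address the question, raised by Lee and Wu, of sampling in TV distance when $\be_c<\be<\be_G$.

\appendix

\section{Calculations}\label{s:calc}

\begin{lem}[von Bahr--Esseen \cite{BE65}]\label{l:vBE}
If $1<p\le2$ and $D_1,\dots,D_k\in L^p$ are martingale differences, then $\E|\sum_iD_i|^p\le2\sum_i\E|D_i|^p$.
\end{lem}

\begin{proof}
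Let $\psi(x)=|x|^p$. Then $|\psi'(x+y)-\psi'(x)|\le2p|y|^{p-1}$. If $x$ and $x+y$ have the same sign, this follows from subadditivity of $t\mapsto t^{p-1}$ on $[0,\infty)$. If not, both have absolute value at most $|y|$. Integrating gives $\psi(x+y)\le\psi(x)+\psi'(x)y+2|y|^p$. Take $x=D_1+\dots+D_{i-1}$ and $y=D_i$, so that the middle term has mean zero, and induct on $i$.
\end{proof}

\begin{lem}\label{l:norm}
If $x$ and $y$ are nonzero vectors with nonnegative entries, then
\[
\TV\Bigl(\frac x{|x|_1},\frac y{|y|_1}\Bigr)\le\frac{|x-y|_1}{|x|_1}.
\]
\end{lem}

\begin{proof}
Compare both normalized vectors with $y/|x|_1$. Their $\ell^1$ distances from it are $|x-y|_1/|x|_1$ and $\bigl||x|_1-|y|_1\bigr|/|x|_1\le|x-y|_1/|x|_1$. The TV distance is at most half the sum of these two distances.
\end{proof}

\end{document}
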